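# An Asymptotically Tight Budget Threshold for Metric Facility Protection When Protection Is Imperfect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider spending a budget on the protection of capacitated facilities so as to minimize the expected cost of serving demand after a disaster. We assume that 1) shipping costs form a metric, 2) facility capacities are independent given the hazard, and 3) protection is *q-imperfect*: an upgrade never hurts, but with probability at least $q$ it makes no difference. Let $\lambda=\ln(1/q)/(1-q)$. We give a randomized algorithm that spends at most $\lambda+O(\lambda^{4/5})+\ln(1/\varepsilon)$ times the budget. Its expected cost is at most $1+\varepsilon$ times the optimum for the original budget, plus an $\eta$ fraction of a trivial upper bound on the cost. It runs in time polynomial in the input size and $1/\eta$. Capacities are never exceeded, the hazard distribution is arbitrary, and the budget factor depends on the instance only through $q$. The leading term is optimal: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no budget factor below $\lambda$ permits any constant-factor guarantee on cost. Under the same hypothesis, no constant budget factor suffices if the triangle inequality is dropped or if $\varepsilon=0$.

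**Keywords:** Facility protection; Decision-dependent uncertainty; Approximation algorithms

## 1 Introduction

This paper asks how much budget an efficient algorithm needs in order to match the best plan for protecting a system of facilities. We work with the *probabilistic facility protection problem* (PFPP) of Medal *et al.* (2016), which has three features: (1) protection comes in several levels, (2) a protected facility can still be damaged, and (3) damage can leave a facility with part of its capacity. We measure a plan by the expected *loss* that it leaves. For metric shipping costs, we show that the answer is governed by a single number, the probability that protection has no effect.

### 1.1 Background and Motivation

Classical protection models, such as that of Church and Scaparra (2007), treat a protected facility as immune to failure. Medal *et al.* (2016) asked what such assumptions do to a model, and whether they can be removed without losing tractability. They formulated the PFPP, showed that its expected utility is submodular, and gave a greedy guarantee of $1-1/e\approx0.63$.

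A guarantee on utility says little about the events that protection is bought for. Suppose that no hazard occurs with probability 0.70, as in their hazard table. Unless one conditions on a hazard, spending nothing already earns 70% of the optimal utility. Even after conditioning, the guarantee does not distinguish a plan that strands a third of the victims from one that strands one in a million.

A guarantee on loss does distinguish these plans, but it is harder to obtain. With perfect protection, minimizing loss contains set cover, so no constant multiple of the budget suffices. It is natural to expect that random capacities make matters worse. We show that imperfect protection in fact makes a constant multiple sufficient, and we find that multiple to leading order.

### 1.2 Related Literature

Peeta *et al.* (2010) and Du and Peeta (2014) minimize expected post-disaster cost with decision-dependent failure probabilities, using methods that have no worst-case guarantee. Medal *et al.* (2016) and Medal and Affar (2024) give exact methods, which can take exponential time. Four lines of work provide polynomial-time guarantees for related problems.

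**Greedy methods.** Expected loss is supermodular. Greedy augmentation therefore shrinks the gap to the optimum by a factor $R$ using about $\ln R$ times the budget (Wolsey, 1982; Guha and Khuller, 1999; Liberty and Sviridenko, 2017). To our knowledge this is the best previous guarantee on loss for the PFPP. It grows without bound as the loss of an unprotected system grows relative to the optimum. We use greedy augmentation as a final step, with $R$ independent of the instance.

**Unreliable facilities without capacities.** For the reliable location model of Snyder and Daskin (2005), Shen *et al.* (2011) give a 4-approximation when failures are independent and equally likely. In that model each customer uses the nearest working facility, and customers do not compete for capacity.

**Reliable facilities with capacities.** Constant factors are known for hard capacities (Pál *et al.*, 2001) and for a menu of capacities at each site (Mahdian and Pál, 2003). An *et al.* (2017) obtained a constant factor by linear programming, and their paper is the closest to ours in method. From it, and from Carr *et al.* (2000), we take the strategy of buying the large coordinates of a fractional solution and generating inequalities for what remains. We also borrow from An *et al.* the use of alternating paths and of bounds proportional to residual demand. Their capacities are deterministic, so they do not have to control rare shortages.

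**Convexity under Poisson rounding.** Dughmi *et al.* (2011) show that Poisson rounding makes sums of matroid rank functions concave. This covers uncapacitated service. The property fails for budget-additive functions, and hence already for one demand point served by facilities of unequal capacity. Our Theorem 1 is an approximate substitute that holds for all capacities in any metric. Our lower bounds are in the tradition of Feige (1998) and Barman *et al.* (2021).

### 1.3 Contributions

Our results are the following. (1) We introduce a *diversified* mean-value model and show that, in any metric, a short sequence of these linear programs bounds the expected loss from above and below, after a rescaling of probabilities (Lemmas 2 and 3, Theorem 1). (2) For metric instances with $q$-imperfect protection and conditionally independent capacities, we obtain cost factor $1+\varepsilon$ with budget factor $\lambda+O(\lambda^{4/5})+\ln(1/\varepsilon)$, up to an inverse-polynomial additive error (Theorem 2).

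Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also show that (3) no budget factor below $\lambda$ gives any constant cost factor (Theorem 3), and (4) both the triangle inequality and the slack $\varepsilon$ are needed (Theorem 4). Thus, for fixed $\varepsilon$, the threshold is $(1+o(1))\ln(1/q)$ as $q\to0$.

## 2 Problem Description and Model

A planner selects a protection level for each facility. A hazard then occurs and the facilities retain random capacities. Finally, goods are shipped to the demand points at least cost.

### 2.1 Mathematical Model

Let $\mathcal I$ be the set of demand points and $\mathcal J$ the set of $J$ facilities. A *plan* is a vector $\boldsymbol y\in\{0,\dots,K-1\}^{\mathcal J}$. Level $k$ at facility $j$ costs $c_{jk}$, where $0=c_{j0}\le c_{j1}\le\cdots$. We write $c(\boldsymbol y)=\sum_jc_{jy_j}$ and denote the budget by $b$.

#### 2.1.1 Uncertainty

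The hazard $\psi$ has an arbitrary distribution from which we can sample. It determines the demands $D_i$. It also determines an explicit finite probability function $g_j(\cdot\mid\psi;k)$ for the capacity of facility $j$ at level $k$. Capacities are nonnegative and are independent given $\psi$.

**Definition 1.** Let $0<q<1$. Protection is *$q$-imperfect* if, for all $j$, $\psi$ and $k<k'$, the distribution $g_j(\cdot\mid\psi;k')$ stochastically dominates $g_j(\cdot\mid\psi;k)$ and
$$g_j(a\mid\psi;k')\ge q\,g_j(a\mid\psi;k)\quad\text{for every }a.$$

With two capacity states, this says that protection lowers the failure probability by a factor of at most $1/q$. No concavity in $k$ is assumed. Throughout,
$$\lambda=\frac{\ln(1/q)}{1-q},\qquad\text{so that}\qquad\max\{1,\ln(1/q)\}\le\lambda\le1+\ln(1/q).$$

#### 2.1.2 Second Stage

Let $d$ be a metric on $\mathcal I\cup\mathcal J$, with distance zero allowed between distinct points. Given the demands and a capacity vector $\boldsymbol a$, the loss is
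$$T(\boldsymbol a)=\min\Big\{\sum_{i,j}d_{ij}z_{ij}:\ \sum_jz_{ij}=D_i,\ \ \sum_iz_{ij}\le a_j,\ \ \boldsymbol z\ge0\Big\}.\tag{1}$$
One facility is a dummy that can always serve all demand. To model a penalty $P$ per unit of shortage, truncate distances at $P$ and place the dummy at distance $P$ from every other point.

#### 2.1.3 Two-Stage Problem

Let $F(\boldsymbol y)$ be the expected loss under plan $\boldsymbol y$. The problem is
$$\mathrm{OPT}=\min\{F(\boldsymbol y):c(\boldsymbol y)\le b\}.\tag{2}$$

*Remark 1.* Medal *et al.* (2016) maximize a utility $u(d_{ij})$, which in their experiments is convex and decreasing in distance. For any such utility, $u(0)-u(d)$ is again a metric. With this metric, (2) has the same optimal plans as their model.

Let $\Delta$ be the largest distance times the largest possible total demand. We assume that $\Delta$ is known. Always $T\le\Delta$.

**Definition 2.** A *$(\beta,A)$-algorithm* takes an instance and a number $\eta\in(0,1)$. In time polynomial in the input size and $1/\eta$, it returns a plan that with probability at least $2/3$ satisfies
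$$c(\boldsymbol y)\le\beta b\qquad\text{and}\qquad F(\boldsymbol y)\le A\cdot\mathrm{OPT}+\eta\Delta.$$

The additive term can be absorbed into an arbitrarily small increase of $A$ whenever $\Delta/\mathrm{OPT}$ is polynomially bounded. Dependence on a ratio of this kind is usual for sampling-based algorithms (Shmoys and Swamy, 2006).

## 3 Model Properties

Problem (2) is not convex. We show that it nevertheless has affine lower bounds that are accurate up to a constant factor, once the probabilities of upgrades are scaled by about $\lambda$.

### 3.1 Upgrades as Random Increments

We begin with two standard facts (for the second, see Topkis, 1998).

**Lemma 1.** *(a) If protection is $q$-imperfect and $k<k'$, one can compute a transition kernel $\kappa$ that carries $g_j(\cdot\mid\psi;k)$ to $g_j(\cdot\mid\psi;k')$, never decreases capacity, and has $\kappa(a,a)\ge q$ for all $a$. (b) $T$ is nonincreasing, convex and supermodular.*

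*Proof.* See Appendix A. □

Part (a) lets us view an upgrade as a random addition to the capacity that a facility would have had anyway. For the rest of this section, fix demands $\boldsymbol D$ and *base* capacities $\boldsymbol a$, including the dummy.

Let $\mathcal T$ be a finite set of *increments*. Increment $\tau$ adds $s_\tau>0$ units at facility $j(\tau)$. Write $\mathcal T_j$ for the increments at $j$, and $d_{i\tau}=d_{i,j(\tau)}$. For $\boldsymbol\nu\ge0$ and $Z\subseteq\mathcal T$, let $\nu(Z)=\sum_{\tau\in Z}\nu_\tau$.

Suppose that $\nu(\mathcal T_j)\le1$ for all $j$. Let each facility independently draw at most one of its increments, drawing $\tau$ with probability $\nu_\tau$. We denote the resulting expected loss by $R(\boldsymbol\nu)$.

### 3.2 A Diversified Mean-Value Model

The ordinary mean-value model replaces increment $\tau$ by its mean $\nu_\tau s_\tau$. It therefore treats one large, unreliable facility as a safe source. We correct this by requiring any demand that relies on increments to be spread over increments of total probability at least $\ell$.

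Fix $\delta\in(0,1/10]$ and let $\theta=2/\delta^2$. For $\ell>0$ define
$$
\begin{aligned}
\mathrm{MV}_\ell(\boldsymbol\nu)=\min\quad&\sum_{i,j}d_{ij}z_{ij}+\delta\sum_{i,\tau}d_{i\tau}f_{i\tau}&&&&\text{(3a)}\\
\text{s.t.}\quad&\textstyle\sum_jz_{ij}+r_i=D_i&&\forall i,&&\text{(3b)}\\
&\textstyle\sum_iz_{ij}\le a_j&&\forall j,&&\text{(3c)}\\
&\textstyle\sum_\tau f_{i\tau}=r_i&&\forall i,&&\text{(3d)}\\
&\textstyle\sum_if_{i\tau}\le\theta\nu_\tau s_\tau&&\forall\tau,&&\text{(3e)}\\
&f_{i\tau}\le r_i\nu_\tau/\ell&&\forall i,\tau,&&\text{(3f)}\\
&\boldsymbol z,\boldsymbol r,\boldsymbol f\ge0.
\end{aligned}
$$
Here $\boldsymbol z$ is the shipment from base capacity, $r_i$ is the demand left to increments, and $\boldsymbol f$ distributes that demand. Constraint (3f) enforces diversification. The program is feasible with $\boldsymbol r=0$.

### 3.3 Lower and Upper Bounds

If diversifying at level $\ell$ is expensive, then the true expected loss is large. The next lemma certifies this with an inequality that is valid for every plan.

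**Lemma 2.** *Let $\lambda'=\lambda(1+\delta)^2/(1-\delta)^2$. Given $\boldsymbol\nu\ge0$ and $\ell>0$, one can compute from optimal primal and dual solutions of (3) a nonincreasing affine function $\Gamma$ such that*

*(a) $\Gamma(\boldsymbol\nu^*)\le R(\boldsymbol\nu^*)$ for every $\boldsymbol\nu^*\ge0$ with $\nu^*(\mathcal T_j)\le1-q$ for all $j$;*

*(b) $\Gamma(\boldsymbol\nu)\ge\frac{\delta^2}{9}e^{-\lambda'\ell}\,\mathrm{MV}_\ell(\boldsymbol\nu)$.*

*Proof.* See Appendix A. □

The proof turns the dual solution of (3) into a random dual solution of (1) that vanishes wherever a cheaply priced increment appears. This solution is normalized to have a prescribed mean at every point. Demand and base capacity then cancel exactly in expectation, which is why capacities need no slack.

Conversely, if diversifying is cheap at every level, then scaled-up probabilities give a small loss.

**Lemma 3.** *Let $C\ge12/\delta^4$ and suppose that $C\nu(\mathcal T_j)\le1$ for all $j$. Put $\ell_t=t/(\delta C)$ and $\omega=e^{-(1-\delta)/\delta}$. Then*
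$$R(C\boldsymbol\nu)\le\frac8{\delta^3}\sum_{t=1}^J\omega^{t-1}\,\mathrm{MV}_{\ell_t}(\boldsymbol\nu).$$

*Proof.* See Appendix A. □

In the proof, each unit of demand tries increasingly diversified routings until one works. All $J$ routings may want the same capacity. A priority rule limits their combined load to that of three routings. Together, the two lemmas give the main structural result.

**Theorem 1.** *Let*
$$C\ge\max\Big\{\frac{12}{\delta^4},\ \frac{\lambda'}{1-2\delta}\Big\},\qquad A_\delta=\frac{72\,e^{1/\delta}}{\delta^5}.\tag{4}$$
*For any $\boldsymbol\nu\ge0$ with $C\nu(\mathcal T_j)\le1$ for all $j$, solving $J$ linear programs yields a nonincreasing affine function $\Gamma$ that has property (a) of Lemma 2 and satisfies*
$$R(C\boldsymbol\nu)\le A_\delta\,\Gamma(\boldsymbol\nu).$$

*Proof.* See Appendix A. □

## 4 Solution Method

Delete all levels that cost more than $b$, and relabel the highest free level at each facility as level 0. Scale distances so that $\Delta=1$. Let $n$ be the number of remaining pairs $(j,k)$ with $k\ge1$, and let
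$$\mathcal X=\Big\{\boldsymbol x\in\mathbb R_+^n:\ \sum_kx_{jk}\le1\ \ \forall j,\quad\sum_{j,k}c_{jk}x_{jk}\le b\Big\}.$$
The *indicator* of a plan $\boldsymbol y$ has $x_{jk}=1$ if $y_j=k$, and $x_{jk}=0$ otherwise.

### 4.1 Rounding and Sampled Inequalities

For $\boldsymbol x\in\mathcal X$, the *base level* $y^0_j$ is the largest $k$ with $\sum_{k'\ge k}x_{jk'}\ge1/C$, or 0 if there is none. The *rounded plan* $\boldsymbol y(\boldsymbol x)$ independently gives facility $j$ each level $k>y_j^0$ with probability $Cx_{jk}$. With the remaining probability it gives level $y_j^0$.

A *sampled inequality at $\boldsymbol x$* is produced as follows.

1. Draw a hazard, and draw base capacities $\boldsymbol a$ under the plan $\boldsymbol y^0$.
2. For $k>y_j^0$, let $\kappa_{jk}$ be the kernel of Lemma 1 from level $y_j^0$ to level $k$. For each state $a'>a_j$, create an increment $\tau=(j,k,a')$ of size $a'-a_j$.
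3. Define the linear map $\nu_\tau(\boldsymbol x')=x'_{jk}\,\kappa_{jk}(a_j,a')$, and apply Theorem 1 to $\boldsymbol\nu(\boldsymbol x)$.
4. Write $\Gamma(\boldsymbol\nu(\boldsymbol x'))=v_0-\boldsymbol v\cdot\boldsymbol x'$, and replace each $v_{jk}$ by $\min\{v_{jk},1\}$.

### 4.2 Algorithm

Algorithm 1 applies online gradient descent (Zinkevich, 2003) to the sampled inequalities. It then rounds a random iterate and finishes greedily.

The greedy phase uses a sample average $\hat F$ of the loss. Each sample consists of a hazard and an independent uniform variable for each facility. A facility's capacity at level $k$ is the corresponding quantile of $g_j(\cdot\mid\psi;k)$.

**Algorithm 1** Protection by diversified mean-value inequalities.

1. Set $\delta=\lambda^{-1/5}/10$, and take $C$ with equality in (4). Set $\eta'=\eta/4$, $N=\lceil(n/\eta')^2\rceil$ and $\boldsymbol x^1=\boldsymbol 0$.
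2. For $t=1,\dots,N$, obtain a sampled inequality $(v_0^t,\boldsymbol v^t)$ at $\boldsymbol x^t$. Let $\boldsymbol x^{t+1}$ be the Euclidean projection of $\boldsymbol x^t+\boldsymbol v^t/\sqrt N$ onto $\mathcal X$.
3. Choose $t$ uniformly from $\{1,\dots,N\}$ and draw $\boldsymbol y=\boldsymbol y(\boldsymbol x^t)$.
4. Form $\hat F$ from $\lceil\ln(20K^J)/(2\eta'^2)\rceil$ samples.
5. Repeatedly make the upgrade $(j,k)$, $k>y_j$, that maximizes the decrease in $\hat F$ divided by $c_{jk}$, and charge $c_{jk}$ for it. Stop when the total charge reaches $b\ln(10A_\delta/\varepsilon)$ or no upgrade remains. Return $\boldsymbol y$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. For all $q\in(0,1)$ and $\varepsilon\in(0,1]$, Algorithm 1 is a*
$$\big(\lambda+c_0\lambda^{4/5}+\ln(1/\varepsilon),\ \ 1+\varepsilon\big)\text{-algorithm}$$
*for the metric instances of Section 2 with $q$-imperfect protection.*

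*Proof.* See Appendix A. □

The first corollary treats the capacity distributions used in the experiments of Medal *et al.* (2016).

**Corollary 1.** *Suppose that $K,L\ge2$ and that the capacity state is binomial with $L-1$ trials. Let the success probability be $(k/K)^{m/M}$ at hazard intensity $m\in\{1,\dots,M\}$, and 1 at intensity 0. Then on metric instances Theorem 2 applies with $q=(KM)^{-(L-1)}$. The budget factor is $O(L\ln(KM))+\ln(1/\varepsilon)$ for every network and every hazard distribution.*

**Corollary 2.** *For metric instances with $q$-imperfect protection, the total cost $c(\boldsymbol y)+F(\boldsymbol y)$ can be minimized in randomized polynomial time within a factor $\lambda+O(\lambda^{4/5})$, up to the additive error $\eta\Delta$. This includes metric facility location with hard, random capacities when, given the hazard, open facilities behave independently and each fails completely with probability at least $q$.*

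*Proofs.* See Appendix A. □

## 5 Limits of Approximation

### 5.1 Significance of Imperfect Protection

**Theorem 3.** *Fix $q\in(0,1)$, $0<\beta<\lambda$ and $A\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(\beta,A)$-algorithm for metric instances with $q$-imperfect protection. This holds with one demand point, two protection levels, two capacity states, and an explicit list of hazards.*

*Proof.* See Appendix A. □

### 5.2 Significance of the Metric

One might suspect that Theorem 2 follows from supermodularity and imperfect protection alone. The next result shows that it does not.

**Theorem 4.** *Fix $q\in(0,1)$, $\beta\ge1$ and $A\ge1$. Consider instances with $q$-imperfect protection, one hazard scenario, two protection levels and two capacity states. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

*(a) there is no $(\beta,A)$-algorithm when the costs $d_{ij}\in\{0,1\}$ need not come from a metric;*

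*(b) there is no $(\beta,1)$-algorithm for metric costs.*

*Proof.* See Appendix A. □

## 6 Conclusions and Future Work

We considered the metric PFPP with $q$-imperfect protection. For fixed $\varepsilon$, a budget factor of $(1+o(1))\ln(1/q)$ suffices to come within $1+\varepsilon$ of the optimal expected loss, up to an inverse-polynomial additive error. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is also necessary.

### 6.1 Discussion

The three assumptions examined by Medal *et al.* (2016) have different computational roles. Binary protection and binary capacity do not affect the threshold to leading order: for a given $q$, the upper bound allows any number of levels and states, and the lower bound needs only two of each. Perfect protection is the limit $q\to0$, in which the threshold diverges. In this sense, the assumption that was adopted to simplify protection models selects their hardest case.

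Our constant $c_0$ is not optimized and exceeds $10^5$. The results classify the problem, and we make no claim about the practical performance of Algorithm 1.

### 6.2 Future Work

Several questions remain. First, the exact threshold for fixed $q$ is unknown, as is its precise dependence on $\varepsilon$. Second, removing the additive error would require a way to handle exponentially rare shortages of base capacity without plain sampling. Third, Theorem 3 uses many hazards, so a smaller budget factor may be possible when there are few. Finally, the inequalities of Lemma 2 are valid for every plan and could be tested inside an exact decomposition method.

## References

An, H.-C., Singh, M., and Svensson, O. (2017) LP-based algorithms for capacitated facility location. *SIAM Journal on Computing*, **46**(1), 272–306.

Barman, S., Fawzi, O., and Fermé, P. (2021) Tight approximation guarantees for concave coverage problems. *Proceedings of STACS*. arXiv:2010.00970.

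Carr, R. D., Fleischer, L. K., Leung, V. J., and Phillips, C. A. (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA*, 106–115.

Church, R. L. and Scaparra, M. P. (2007) Protecting critical assets: the r-interdiction median problem with fortification. *Geographical Analysis*, **39**(2), 129–146.

Dinur, I. and Steurer, D. (2014) Analytical approach to parallel repetition. *Proceedings of STOC*, 624–633.

Du, L. and Peeta, S. (2014) A stochastic optimization model to reduce expected post-disaster response time through pre-disaster investment decisions. *Networks and Spatial Economics*, **14**, 271–295.

Dughmi, S., Roughgarden, T., and Yan, Q. (2011) From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *Proceedings of STOC*, 149–158.

Feige, U. (1998) A threshold of ln n for approximating set cover. *Journal of the ACM*, **45**(4), 634–652.

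Guha, S. and Khuller, S. (1999) Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, **31**(1), 228–248.

Liberty, E. and Sviridenko, M. (2017) Greedy minimization of weakly supermodular set functions. *Proceedings of APPROX*.

Mahdian, M. and Pál, M. (2003) Universal facility location. *Proceedings of ESA*, 409–421.

Medal, H. and Affar, S. (2024) A successive refinement for solving stochastic programs with decision-dependent random capacities. arXiv:2409.08403.

Medal, H. R., Pohl, E. A., and Rossetti, M. D. (2016) Allocating protection resources to facilities when the effect of protection is uncertain. *IIE Transactions*, **48**(3), 220–234.

Pál, M., Tardos, É., and Wexler, T. (2001) Facility location with nonuniform hard capacities. *Proceedings of FOCS*, 329–338.

Peeta, S., Salman, F. S., Gunnec, D., and Viswanath, K. (2010) Pre-disaster investment decisions for strengthening a highway network. *Computers and Operations Research*, **37**(10), 1708–1719.

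Shen, Z.-J. M., Zhan, R. L., and Zhang, J. (2011) The reliable facility location problem: formulations, heuristics, and approximation algorithms. *INFORMS Journal on Computing*, **23**(3), 470–482.

Shmoys, D. B. and Swamy, C. (2006) An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, **53**(6), 978–1012.

Snyder, L. V. and Daskin, M. S. (2005) Reliability models for facility location: the expected failure cost case. *Transportation Science*, **39**(3), 400–416.

Topkis, D. M. (1998) *Supermodularity and Complementarity*, Princeton University Press.

Wolsey, L. A. (1982) An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, **2**(4), 385–393.

Zinkevich, M. (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, 928–936.

## A Proofs

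Symbols introduced within a proof are local to it.

### Proof of Lemma 1

(a) Let $g$ and $g'$ be the distributions at levels $k$ and $k'$. Then $g''=(g'-qg)/(1-q)$ is a probability function. It dominates $g$ because $g'$ does. Let $\kappa$ stay put with probability $q$, and otherwise follow the quantile coupling from $g$ to $g''$.

(b) By duality,
$$T(\boldsymbol a)=\max\Big\{\sum_iD_i\varphi_i-\sum_ja_j\gamma_j:\ \varphi_i-\gamma_j\le d_{ij},\ \boldsymbol\gamma\ge0\Big\}.$$
This is convex and nonincreasing in $\boldsymbol a$. The feasible set is closed under coordinatewise maximum and minimum. Take optimal solutions for $\boldsymbol a$ and $\boldsymbol a'$. Use their maximum for $\boldsymbol a\wedge\boldsymbol a'$ and their minimum for $\boldsymbol a\vee\boldsymbol a'$. Since
$$(a_j\wedge a_j')(\gamma_j\vee\gamma_j')+(a_j\vee a_j')(\gamma_j\wedge\gamma_j')\le a_j\gamma_j+a_j'\gamma_j',$$
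we get $T(\boldsymbol a\wedge\boldsymbol a')+T(\boldsymbol a\vee\boldsymbol a')\ge T(\boldsymbol a)+T(\boldsymbol a')$. □

### Proof of Lemma 2

**Step 1: The function $\Gamma$, and part (b).** Let $(\boldsymbol z,\boldsymbol r,\boldsymbol f)$ be optimal for (3). Let $\varphi_i,\gamma_j,\alpha_i,\pi_\tau,\sigma_{i\tau}$ be optimal multipliers of (3b)–(3f), in that order. Then $\boldsymbol\gamma,\boldsymbol\pi,\boldsymbol\sigma\ge0$ and
$$\varphi_i\le d_{ij}+\gamma_j,\qquad\alpha_i\le\delta d_{i\tau}+\pi_\tau+\sigma_{i\tau},\qquad\alpha_i-\varphi_i\ge\frac1\ell\sum_\tau\nu_\tau\sigma_{i\tau}.\tag{5}$$
Let $Z_i=\{\tau:\delta d_{i\tau}+\pi_\tau<\varphi_i\}$. Every $\tau\in Z_i$ has $\sigma_{i\tau}>\alpha_i-\varphi_i\ge0$. The last inequality of (5) therefore forces $\nu(Z_i)<\ell$.

Complementary slackness gives
$$r_i\varphi_i=r_i\alpha_i-\sum_\tau\sigma_{i\tau}f_{i\tau}=\sum_\tau f_{i\tau}(\delta d_{i\tau}+\pi_\tau)\ge0.$$
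Define weights $m_i=\sum_jd_{ij}z_{ij}+r_i\varphi_i\ge0$. By complementary slackness for (3e),
$$\sum_im_i=\mathrm{MV}_\ell(\boldsymbol\nu)+\theta\sum_\tau\nu_\tau s_\tau\pi_\tau.\tag{6}$$
Put $\Lambda=(9/\delta)e^{\lambda'\ell}$ and
$$\Gamma(\boldsymbol\nu^*)=\frac1\Lambda\left[\sum_im_i\Big(1-\frac{(1-\delta)\,\nu^*(Z_i)}\ell\Big)-\frac2\delta\sum_\tau\nu^*_\tau s_\tau\pi_\tau\right].$$
Since $\nu(Z_i)<\ell$ and $\delta\theta=2/\delta$, equation (6) gives $\Gamma(\boldsymbol\nu)\ge\delta\,\mathrm{MV}_\ell(\boldsymbol\nu)/\Lambda$. This is (b).

**Step 2: Random prices.** Fix $\boldsymbol\nu^*$ as in (a), and draw increments according to it. Let $B_j=\pi_\tau$ if facility $j$ draws $\tau$, and $B_j=\infty$ if it draws nothing. Let $\bar B_j$ be the least $t\in[0,\infty]$ with $\mathbb P(B_j\le t)\ge1-\delta$.

Set $B_j'=\min\{B_j,\bar B_j\}$ if $j$ draws an increment, and $B_j'=\infty$ otherwise. The $B_j'$ are independent, and for every real $t$,
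$$\mathbb P(B_j'\ge\bar B_j)\ge\delta,\qquad\mathbb P(B_j'<t)\le\min\Big\{1-q,\ \frac{\mathbb P(B_j<t)}{1-\delta}\Big\}.\tag{7}$$
For the last bound, note that the events $B'_j<t$ and $B_j<t$ coincide if $t\le\bar B_j$. If $t>\bar B_j$, then $\mathbb P(B_j<t)\ge1-\delta$.

**Step 3: A deterministic potential.** Let $\mu=(1+\delta)\ell/(1-\delta)^2$. For $x\in\mathcal I\cup\mathcal J$ define
$$N_x(t)=\sum_j\mathbb P(\delta d_{xj}+B_j'<t),\qquad\rho(x)=\sup\{t:N_x(t)\le\mu\}\in[0,\infty],$$
$$\chi(x)=\min\Big\{\rho(x),\ \min_j(d_{xj}+\gamma_j)\Big\}.$$
The triangle inequality gives $\rho(x')\le\rho(x)+\delta d_{xx'}$. Hence $\chi$ is finite, nonnegative and 1-Lipschitz. Since $N_x$ is nondecreasing and left-continuous, $N_x(\chi(x))\le\mu$.

We have $0\le\chi(j)\le\gamma_j$, and $\gamma_j=0$ whenever (3c) is slack. Therefore
$$\sum_iD_i\chi(i)-\sum_ja_j\chi(j)=\sum_i\Big[\sum_jz_{ij}\big(\chi(i)-\chi(j)\big)+r_i\chi(i)\Big].$$
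We bound the bracket for each $i$.

- Suppose $\rho(i)\ge\varphi_i$. Then $\chi(i)\ge\varphi_i$ by (5). Also $\varphi_i-\gamma_j=d_{ij}$ whenever $z_{ij}>0$. So the bracket is at least $m_i$.
- Suppose $\rho(i)<\varphi_i$. Then $\chi(i)=\rho(i)\ge\chi(j)-\delta d_{ij}$, so the bracket is at least $-\delta m_i$. Moreover, (7) gives $\mu<N_i(\varphi_i)\le\nu^*(Z_i)/(1-\delta)$. Thus $1-(1-\delta)\nu^*(Z_i)/\ell<-\delta$.

Summing over $i$,
$$\sum_iD_i\chi(i)-\sum_ja_j\chi(j)\ \ge\ \sum_im_i\Big(1-\frac{(1-\delta)\,\nu^*(Z_i)}\ell\Big).\tag{8}$$

**Step 4: A random potential with mean $\chi$.** Let
$$S(x)=\min\Big\{\chi(x),\ \min_j(\delta d_{xj}+B_j')\Big\},$$
which is 1-Lipschitz in every outcome. Put $p=1/\delta$. Where $\chi(x)>0$, define
$$u(x)=\Big(\frac{2S(x)}{\chi(x)}-1\Big)^+\in[0,1],\qquad w(x)=\frac{u(x)}{\|u(x)\|_p},\qquad\Phi(x)=\chi(x)\,w(x)^p,$$
where $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Where $\chi(x)=0$, put $\Phi(x)=0$.

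By convexity of the exponential, $1-t\ge e^{-\lambda t}$ for $t\in[0,1-q]$. Independence and (7) then give
$$\mathbb P(u(x)=1)=\prod_j\big(1-\mathbb P(\delta d_{xj}+B'_j<\chi(x))\big)\ge e^{-\lambda\mu}=:\zeta.$$
So $\|u(x)\|_p\ge\zeta^\delta$ and $w(x)\le\zeta^{-\delta}$. In particular $\Phi$ is well defined, and
$$\mathbb E\,\Phi(x)=\chi(x)\quad\text{for every }x.\tag{9}$$

We claim that $\Phi$ is $\Lambda$-Lipschitz in every outcome. Let $\chi(x)\ge\chi(x')$ and write $d=d_{xx'}$. If $\chi(x')=0$, then $|\Phi(x)-\Phi(x')|\le\chi(x)/\zeta\le d/\zeta$. Otherwise, using $S(x')\le\chi(x')$,
$$\Big|\frac{S(x)}{\chi(x)}-\frac{S(x')}{\chi(x')}\Big|\le\frac{|S(x)-S(x')|+\chi(x)-\chi(x')}{\chi(x)}\le\frac{2d}{\chi(x)}.$$
Thus $u(x)$ and $u(x')$ always differ by at most $4d/\chi(x)$, and so do their norms. It follows that $|w(x)-w(x')|\le8\zeta^{-2\delta}d/\chi(x)$. Hence
$$|\Phi(x)-\Phi(x')|\le\chi(x)\cdot p\,\zeta^{-\delta(p-1)}\cdot\frac{8\zeta^{-2\delta}d}{\chi(x)}+\frac d\zeta\le9p\,\zeta^{-1-\delta}d=\Lambda d.$$

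**Step 5: Part (a).** We claim that for $\tau\in\mathcal T_j$ with $\nu^*_\tau>0$,
$$\mathbb E[\Phi(j)\mid j\text{ draws }\tau]\le2\pi_\tau/\delta.\tag{10}$$
If $\chi(j)\ge2\pi_\tau$, then drawing $\tau$ gives $S(j)\le\pi_\tau\le\chi(j)/2$, and so $\Phi(j)=0$.

Otherwise, let $G(t)$ be the expectation of $\Phi(j)$ when $B_j'$ is set to $t$, with $\chi$ and the normalizing constants held fixed. This function is nondecreasing. By (7) and (9), $\chi(j)\ge\delta G(\bar B_j)$. Drawing $\tau$ gives $B_j'\le\bar B_j$, so the left side of (10) is at most $\chi(j)/\delta<2\pi_\tau/\delta$.

Let $\boldsymbol a'$ be the realized capacity vector. The function $\Phi/\Lambda$ is nonnegative and 1-Lipschitz, so it is feasible for the dual of (1). Thus
$$\Lambda\,T(\boldsymbol a')\ge\sum_iD_i\Phi(i)-\sum_ja_j\Phi(j)-\sum_j(a_j'-a_j)\Phi(j).$$
Taking expectations and applying (8)–(10) gives $R(\boldsymbol\nu^*)\ge\Gamma(\boldsymbol\nu^*)$. □

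### Proof of Lemma 3

Discard increments with $\nu_\tau=0$, and write $M_t=\mathrm{MV}_{\ell_t}(\boldsymbol\nu)$.

**Step 1: Poisson increments.** Let $X_1,X_2,\ldots$ be independent copies of the nonnegative amount added at one facility. For a convex function $G$, the sequence $k\mapsto\mathbb E\,G(X_1+\dots+X_k)$ is convex. By Jensen's inequality and Lemma 1(b), replacing a facility's single draw by a Poisson(1) number of draws cannot decrease the expected loss.

Do this at each facility in turn. It now suffices to bound the expected loss when there are $N_\tau$ copies of increment $\tau$, where the $N_\tau$ are independent and Poisson with means $C\nu_\tau$. For any event $E$ that is decreasing in $\boldsymbol N$,
$$\mathbb E[N_\tau\mathbf 1_E(\boldsymbol N)]=C\nu_\tau\,\mathbb E[\mathbf 1_E(\boldsymbol N+\mathbf e_\tau)]\le C\nu_\tau\,\mathbb P(E),\tag{11}$$
where $\mathbf e_\tau$ is a unit vector.

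**Step 2: A deterministic schedule.** We split the demand into finitely many *parcels*. Parcel $u$ has a location, a mass $m_u$, a final round $t_u\in\{1,\dots,J\}$ and a fallback facility $j_u$. For each round $1\le t<t_u$, it has a probability vector $\boldsymbol p^{ut}$ on $\mathcal T$. Let
$$L_t=\sum_{u:\,t_u=t}m_ud_{uj_u}+\sum_{u:\,t_u>t}m_u\sum_\tau p^{ut}_\tau d_{u\tau}.$$
We will ensure that
$$\sum_{u:\,j_u=j}m_u\le a_j,\qquad p^{ut}_\tau\le\frac{\nu_\tau}{\ell_t},\qquad\sum_{u:\,t_u>t}m_up^{ut}_\tau\le\theta\nu_\tau s_\tau,\qquad L_t\le\frac1\delta\sum_{t'\le t}2^{t-t'}M_{t'}.\tag{12}$$

Construct the rounds in order. Before round $t$, let $G_{ij}$ be the mass at $i$ that already has fallback $j$, and let $D_i'=D_i-\sum_jG_{ij}$. Let $(\boldsymbol z,\boldsymbol r,\boldsymbol f)$ be optimal for (3) at $\ell_t$. Write $z_j=\sum_iz_{ij}$ and $G_j=\sum_iG_{ij}$.

Put flow $z_{ij}$ on an arc $i\to j$ and flow $G_{ij}$ on an arc $j\to i$, both of length $d_{ij}$. Let $D_i'$ enter and $r_i$ leave at each $i$. Let $(G_j-z_j)^+$ enter and $(z_j-G_j)^+$ leave at each $j$. Flow is conserved at every node.

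Decompose this flow into paths and cycles, and keep the paths that enter at demand points. Split the unfinished parcels among these paths, with each piece inheriting its earlier vectors.

- A piece whose path leaves at facility $j$ gets $t_u=t$ and $j_u=j$.
- A piece whose path leaves at demand point $i'$ gets $p^{ut}_\tau=f_{i'\tau}/r_{i'}$.

The mass with fallback $j$ is now at most $\max\{G_j,z_j\}\le a_j$. The next two conditions in (12) follow from (3f) and (3e). By the triangle inequality,
$$L_t\le\sum_{i,j}d_{ij}z_{ij}+\sum_{i,\tau}d_{i\tau}f_{i\tau}+\sum_{i,j}d_{ij}G_{ij}\le\frac{M_t}\delta+\sum_{t'<t}L_{t'}.$$
Induction gives the last condition. Finally, $\ell_J>J/C\ge\nu(\mathcal T)$, so (3d) and (3f) force $\boldsymbol r=0$ in round $J$. Every parcel therefore receives a fallback.

**Step 3: A priority rule.** We define when a parcel *fails* a round and when an increment is *closed* in a round. Every parcel fails round 0. For $t\ge1$ let
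$$X_{t\tau}=\frac1{\theta\nu_\tau s_\tau}\sum_{u:\,t_u>t}m_up^{ut}_\tau\,\mathbf 1[u\text{ fails round }t-1].$$
By (12), $0\le X_{t\tau}\le1$. Increment $\tau$ is closed in round $t$ if $\sum_{t'\ge t+2}X_{t'\tau}>1$, and is open otherwise. For $1\le t<t_u$, put
$$w^{ut}_\tau=\frac{p^{ut}_\tau}{C\nu_\tau},\qquad Y_{ut}=\sum_\tau w^{ut}_\tau N_\tau,\qquad Y'_{ut}=\sum_{\tau\text{ open in round }t}w^{ut}_\tau N_\tau.$$
Parcel $u$ fails round $t$ if $Y'_{ut}<\delta^2/2$. This is defined whether or not $u$ fails earlier rounds.

Closure in round $t$ depends only on failures in rounds $t+1$ and later. The definitions are therefore valid by downward induction on $t$. The same induction shows that all failure and closure events are decreasing in $\boldsymbol N$.

**Step 4: Failure probabilities.** Let $P_t$ be the largest probability that a parcel with $t_u>t$ fails round $t$, or 0 if there is no such parcel. We claim that
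$$P_t\le2\omega^t\qquad(t\ge0).\tag{13}$$
This is clear for $t=0$ and for $t\ge J$. For the other rounds, $\mathbb EY_{ut}=1$, and $w^{ut}_\tau\le\delta/t$ by (12). Concavity of $1-e^{-x}$ gives
$$\mathbb E\exp(-s\,tY_{ut}/\delta)\le\exp\big(-(t/\delta)(1-e^{-s})\big)\qquad(s>0).$$
Take $e^{-s}=\delta^2$. Since $\delta\le1/10$, Markov's inequality gives
$$\mathbb P(Y_{ut}<\delta^2)\le\exp\Big(-\frac t\delta\big(1-\delta^2-2\delta^2\ln(1/\delta)\big)\Big)\le\omega^t.$$

Since $\mathbb EX_{t'\tau}\le P_{t'-1}$, increment $\tau$ is closed in round $t$ with probability at most $\sum_{t'>t}P_{t'}$. By (11), the same sum bounds $\mathbb E(Y_{ut}-Y'_{ut})$. Failure requires either $Y_{ut}<\delta^2$ or $Y_{ut}-Y'_{ut}>\delta^2/2$. Therefore
$$P_t\le\omega^t+\frac2{\delta^2}\sum_{t'>t}P_{t'}.$$
For $\delta\le1/10$ we have $\omega\le\delta^2/8$, so (13) follows by downward induction.

**Step 5: Routing.** Serve parcel $u$ in the first round $t<t_u$ that it does not fail. In that round, each copy of each open increment $\tau$ supplies it with $m_uw^{ut}_\tau/Y'_{ut}$ units. If there is no such round, serve $u$ from the base capacity of $j_u$.

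Base capacities are respected by (12). A parcel served in round $t$ has failed round $t-1$. So the load that round $t$ places on one copy of $\tau$ is at most
$$\frac2{\delta^2}\cdot\frac{\theta s_\tau X_{t\tau}}C\le\frac{s_\tau X_{t\tau}}3.$$
Let $t$ be the earliest round that uses $\tau$. Then $\tau$ is open in round $t$, so $\sum_{t'\ge t}X_{t'\tau}\le3$. The total load on each copy is therefore at most $s_\tau$, and the routing is feasible.

By (11), the expected cost of parcel $u$ in a round $t<t_u$ is at most $(2/\delta^2)P_{t-1}m_u\sum_\tau p^{ut}_\tau d_{u\tau}$. The parcel uses its fallback with probability at most $P_{t_u-1}$. Using (12), (13) and $2\omega\le1/2$,
$$R(C\boldsymbol\nu)\le\frac2{\delta^2}\sum_tP_{t-1}L_t\le\frac4{\delta^3}\sum_t\omega^{t-1}\sum_{t'\le t}2^{t-t'}M_{t'}\le\frac8{\delta^3}\sum_t\omega^{t-1}M_t.\qquad\square$$

### Proof of Theorem 1

Apply Lemma 2 at $\ell_1,\dots,\ell_J$, and let $\Gamma$ be the resulting function with the largest value at $\boldsymbol\nu$. By (4), $\lambda'\ell_t\le(1-2\delta)t/\delta$. Hence
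$$\omega^{t-1}\,\mathrm{MV}_{\ell_t}(\boldsymbol\nu)\le\frac9{\delta^2}\,e^{1/\delta}e^{-t}\,\Gamma(\boldsymbol\nu).$$
Substitute this into Lemma 3 and use $\sum_{t\ge1}e^{-t}<1$. □

### Proof of Theorem 2

Let $\boldsymbol y^*$ be optimal, with indicator $\boldsymbol x^*\in\mathcal X$. In each quantile sample, a facility's capacity is nondecreasing in its own level. By Lemma 1(b), both $F$ and $\hat F$ are therefore nonincreasing and supermodular in the plan.

**Sampled inequalities.** Fix $\boldsymbol x\in\mathcal X$. Average over the sampled hazard and base capacities. Lemma 1(a) and conditional independence give
$$\mathbb E\,R(\boldsymbol\nu(\boldsymbol x^*))=F(\boldsymbol y^*\vee\boldsymbol y^0)\le\mathrm{OPT},\qquad\mathbb E\,R(C\boldsymbol\nu(\boldsymbol x))=\mathbb E\,F(\boldsymbol y(\boldsymbol x)).$$
At each facility, $\boldsymbol\nu(\boldsymbol x^*)$ has mass at most $1-q$ and $C\boldsymbol\nu(\boldsymbol x)$ has mass at most 1. Thus Theorem 1 applies.

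Truncating $\boldsymbol v$ can only raise the value of the inequality at $\boldsymbol x$. It also preserves validity at $\boldsymbol x^*$. Indeed $v_0\le R(\boldsymbol0)\le1$, so the value at $\boldsymbol x^*$ is nonpositive if $\boldsymbol x^*$ uses a truncated coefficient. Therefore $\boldsymbol v\in[0,1]^n$ and
$$\mathbb E[v_0-\boldsymbol v\cdot\boldsymbol x^*]\le\mathrm{OPT},\qquad\mathbb E\,F(\boldsymbol y(\boldsymbol x))\le A_\delta\,\mathbb E[v_0-\boldsymbol v\cdot\boldsymbol x].\tag{14}$$

**Gradient phase.** Projection does not increase the distance to $\boldsymbol x^*$. So
$$\|\boldsymbol x^{t+1}-\boldsymbol x^*\|^2\le\|\boldsymbol x^t-\boldsymbol x^*\|^2-\frac2{\sqrt N}\,\boldsymbol v^t\cdot(\boldsymbol x^*-\boldsymbol x^t)+\frac nN.$$
Summing gives $\frac1N\sum_t\boldsymbol v^t\cdot(\boldsymbol x^*-\boldsymbol x^t)\le n/\sqrt N\le\eta'$. Apply (14) conditionally on each $\boldsymbol x^t$. The plan drawn in Step 3 then satisfies $\mathbb EF(\boldsymbol y)\le A_\delta(\mathrm{OPT}+\eta')$. With probability at least $9/10$,
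$$F(\boldsymbol y)\le10A_\delta(\mathrm{OPT}+\eta').$$

Given the chosen iterate $\boldsymbol x$, the expected expenditure at facility $j$ is at most
$$c_{jy_j^0}+C\sum_{k>y_j^0}c_{jk}x_{jk}\le C\sum_kc_{jk}x_{jk}.$$
These expenditures are independent and lie in $[0,b]$. Their sum has mean at most $Cb$ and variance at most $Cb^2$. By Chebyshev's inequality, $c(\boldsymbol y)\le(C+4\sqrt C)b$ with probability at least $15/16$.

**Greedy phase.** By Hoeffding's inequality, $|\hat F-F|\le\eta'$ on all plans with probability at least $9/10$. All three events hold together with probability greater than $2/3$, and we assume that they do.

Suppose the current gap $\hat F(\boldsymbol y)-\hat F(\boldsymbol y^*)$ is positive. By supermodularity and monotonicity, the separate gains of the upgrades $(j,y_j^*)$ with $y_j^*>y_j$ sum to at least this gap. Their charges sum to at most $b$. The chosen upgrade $(j,k)$ therefore multiplies the gap by at most $1-c_{jk}/b\le e^{-c_{jk}/b}$. A nonpositive gap stays nonpositive.

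The initial gap is at most $10A_\delta(\mathrm{OPT}+\eta')+\eta'$. The final gap is thus at most $\varepsilon\,\mathrm{OPT}+2\eta'$. The returned plan satisfies
$$F(\boldsymbol y)\le(1+\varepsilon)\mathrm{OPT}+\eta,\qquad c(\boldsymbol y)\le\big(C+4\sqrt C+\ln(10A_\delta/\varepsilon)+1\big)b.$$
With $\delta=\lambda^{-1/5}/10$, we have $C=\lambda+O(\lambda^{4/5})$ and $\ln A_\delta=O(\lambda^{1/5})$. This gives the stated budget factor.

**Running time.** The algorithm solves $NJ$ programs (3), computes $N$ projections, and makes at most $n$ greedy upgrades. For finite precision, take $\delta$, $C$ and the step size rational, and round $\Lambda$ up by a factor of at most 2. Round each iterate down to a sufficiently fine grid, which keeps it in $\mathcal X$. These changes affect only $c_0$ and the constant in the choice of $\eta'$. □

### Proof of Corollary 1

At intensity 0 the distribution does not depend on $k$. At intensity $m\ge1$, the success probability is nondecreasing in $k$ and is at most $(1-1/K)^{1/M}\le1-1/(KM)$.

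For success probabilities $p\le p'$, the second binomial distribution dominates the first. Its probability at each state is at least $(1-p')^{L-1}$ times that of the first. Definition 1 therefore holds with $q=(KM)^{-(L-1)}$. □

### Proof of Corollary 2

Run Algorithm 1 with $\varepsilon=1$, twice for each budget on a geometric grid of ratio $1+1/\lambda$ covering all positive plan costs. Also include the best plan of cost zero. Return the candidate with the least sample-average total cost.

If the optimal plan has positive cost, some grid budget is at least that cost and at most $1+1/\lambda$ times it. Theorem 2 at this budget, together with Hoeffding's inequality, gives the claim after rescaling $\eta$.

For facility location, let level 0 mean closed, with capacity 0, and let level 1 mean open. Definition 1 then requires only that $g_j(0\mid\psi;1)\ge q$. □

### Proof of Theorem 3

Dinur and Steurer (2014) proved that, for every $\alpha>0$, it is NP-hard to approximate set cover within $(1-\alpha)\ln n$ on instances of size $n$. Suppose that a $(\beta,A)$-algorithm exists. Choose $\gamma>0$ with $(1+\gamma)\beta<\lambda$, and then a constant $m$ with
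$$(A+1)q^m<\exp\big(-(1+\gamma)(1-q)\beta m\big).\tag{15}$$

Take a set cover instance with optimum $k$; we may try every value of $k$. Let $U$ be the set of elements not yet covered. Build a protection instance as follows.

- There is one demand point, with demand 1. The dummy is at distance 1, so $\Delta=1$.
- For each $r\in\{1,\dots,m\}$ and each set $S$, there is a facility $(r,S)$ at distance 0. Protecting it costs 1, and $b=mk$.
- The hazard is a uniform tuple $(x_1,\dots,x_m)\in U^m$.
- If $(r,S)$ is protected and $x_r\in S$, it has capacity 1 with probability $1-q$. In all other cases it has capacity 0.

Protection is $q$-imperfect. A plan consists of families $\mathcal S_1,\dots,\mathcal S_m$, and its expected loss is $\prod_ru_r$, where
$$u_r=\frac1{|U|}\sum_{x\in U}q^{|\{S\in\mathcal S_r:\ x\in S\}|}.$$
In particular $\mathrm{OPT}\le q^m$.

Run the algorithm with $\eta=q^m$. We obtain families with $\sum_r|\mathcal S_r|\le\beta mk$ and $\prod_ru_r\le(A+1)q^m$. These conditions can be checked, so repetition makes the failure probability negligible. By (15), some $r$ satisfies
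$$u_r<\exp\big(-(1+\gamma)(1-q)|\mathcal S_r|/k\big).$$

Let $u(\boldsymbol p)$ be the expected uncovered fraction of $U$ when each $S\in\mathcal S_r$ is kept independently with probability $p_S$. The function
$$u(\boldsymbol p)-\exp\Big(-(1+\gamma)\sum_Sp_S/k\Big)$$
is concave in each coordinate, and it is negative when every $p_S=1-q$. Move the coordinates to 0 or 1 one at a time without increasing it. This gives a family $\mathcal R$ of at most $\beta mk$ sets that leaves uncovered less than a fraction $e^{-(1+\gamma)|\mathcal R|/k}$ of $U$.

Add $\mathcal R$ to the cover and repeat. Each round covers a new element. All rounds before the last use at most $k\ln n/(1+\gamma)$ sets in total. The approximation ratio is therefore at most $\ln n/(1+\gamma)+\beta m$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

### Proof of Theorem 4

We use Proposition 3.2 of Barman *et al.* (2021). An instance consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, a label set $\Sigma$, and maps $\pi_{e,v}:\Sigma\to[R]$ for $v\in e$. For all fixed $h\ge2$ and $s>0$, there is a constant $R$ for which it is NP-hard to distinguish the following cases.

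- **Yes:** under some labeling, the $h$ projected labels agree on every hyperedge.
- **No:** under every labeling, at most a fraction $s$ of the hyperedges have two vertices with equal projected labels.

**Construction.** Choose a positive integer $t$ with $32\beta tq^t\le1$. Then choose $M\ge2$ with
$$(A+1)e^{-Mq^t/3}<4^{-2\beta t}/8.\tag{16}$$
Put $h=tM$ and $s=(4\beta h)^{-2}$.

Shipping costs 0 between the pairs declared adjacent below, and costs 1 otherwise. The dummy is adjacent to nothing. For each $(v,\sigma)\in\mathcal V\times\Sigma$, create a facility that costs 1 to protect. If protected, it has capacity equal to the total demand with probability $1-q$. In all other cases it has capacity 0. The budget is $|\mathcal V|$.

For each hyperedge $e$, do the following.

1. Divide its vertices into $M$ blocks of size $t$.
2. Create a grid $[M]^R$ of demand points, each with demand 1. A *line in direction $r$* consists of $M$ grid points that differ only in coordinate $r$.
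3. For each line, create one *side point* with demand $4q^t$ for each $v\in e$. Also create a *depot* with deterministic capacity $4q^th$. The depot is adjacent to the grid points and side points of its line.
4. Suppose $v$ lies in block $c$ and $\pi_{e,v}(\sigma)=r$. Make facility $(v,\sigma)$ adjacent to all grid points whose $r$th coordinate is $c$, and to the side point of $v$ on every line in direction $r$.

Let $G=|\mathcal E|M^R$. The total demand is a constant multiple of $G$.

**Yes case.** Protect the facilities given by the labeling. Fix a hyperedge, and let $r$ be its common projected label. The number $X$ of blocks in which all $t$ facilities fail is binomial with mean $Mq^t$.

Suppose $X\le2Mq^t$. Then at least $M/2$ facilities work and serve their side points. Each depot in direction $r$ thus has at least $2Mq^t$ spare units, which suffices for the $X$ remaining grid points on its line. All demand of this hyperedge is then served at no cost.

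The opposite event has probability at most $e^{-Mq^t/3}$ by the Chernoff bound, and it costs at most $M^R$. Hence $\mathrm{OPT}\le Ge^{-Mq^t/3}$.

**No case.** Take any plan that protects at most $\beta|\mathcal V|$ of the facilities $(v,\sigma)$, and suppose that all of them work. By regularity, at least half of the hyperedges carry at most $2\beta h$ protected labels.

Among these hyperedges, consider those in which two distinct vertices have protected labels with the same projection. Choosing a random protected label at each vertex produces an agreement on such a hyperedge with probability at least $(2\beta h)^{-2}$. There are therefore at most $s(2\beta h)^2|\mathcal E|=|\mathcal E|/4$ of them. So at least a quarter of all hyperedges use at most $2\beta h$ directions, each through a single vertex.

Fix one such hyperedge, and let $U$ be its set of grid points adjacent to no protected facility $(v,\sigma)$. Then
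$$|U|\ge(1-1/M)^{2\beta tM}M^R\ge4^{-2\beta t}M^R.$$
Consider $U$ together with the side points, on lines meeting $U$, that are adjacent to no protected facility $(v,\sigma)$. Only the depots of those lines can serve these points at no cost.

Each such depot's capacity exceeds the included side demand by $4q^t$ if its direction is used, and by 0 otherwise. In each used direction, exactly $|U|/(M-1)$ lines meet $U$. The loss at this hyperedge is therefore at least
$$|U|\Big(1-\frac{8\beta hq^t}{M-1}\Big)\ge|U|(1-16\beta tq^t)\ge\frac{|U|}2.$$
Summing over hyperedges gives $F\ge4^{-2\beta t}G/8$.

**Conclusion.** Run a $(\beta,A)$-algorithm with a constant $\eta$ for which $\eta\Delta\le Ge^{-Mq^t/3}$. Check the cost of its plan and estimate the plan's expected loss by sampling. By (16), this distinguishes the two cases, which proves (a).

For (b), replace each cost $d_{ij}$ by $1+2d_{ij}$. Put distance 2 between any two demand points and between any two facilities. This is a metric. The new expected loss equals the total demand plus twice the old expected loss. After rescaling $\eta$, a $(\beta,1)$-algorithm for the new instances is a $(\beta,1)$-algorithm for the old ones, contradicting (a). □
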